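\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\cC{\mathcal{C}}
\def\cK{\mathcal{K}}
\def\cN{\mathcal{N}}
\def\fA{\mathfrak{A}}
\def\fL{\mathfrak{L}}
\def\d{{\rm d}}
\def\id{{\rm id}}
\def\eps{\varepsilon}

\begin{document}

\title{Rerouting the Gradient Flow Along the Cluster Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clustering by gradient ascent is compatible with the cluster tree: a point is sent to a mode of the smallest cluster that contains it. We ask which compatible partitions are limits of the gradient flow partitions of densities that have the same tree, up to a vanishing displacement, and converge in the Sobolev space $W^{s,p}$, where $s \ge 1$ and $1 \le p < \infty$. For a smooth Morse density without local minima in dimension $d \ge 3$, the answer is \emph{all of them} if $s < 2$ and $(s-1)p \le d-1$, and \emph{only the partition of the density itself} otherwise. The same threshold holds in the plane and in the presence of local minima, where we also identify the set of limits. In particular, in every dimension $d \ge 3$, convergence in $H^2$ determines the clustering, while convergence in $H^s$ with $s<2$ adds nothing to the constraints that come from the level sets.

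\medskip\noindent
{\em Keywords and phrases:}
modal clustering; cluster tree; gradient flow; basins of attraction; stability; Sobolev spaces
\end{abstract}

\section{INTRODUCTION}

A density can be turned into a clustering in two classical ways. Hartigan \cite{hartigan} takes the connected components of its upper level sets, which form the cluster tree. Fukunaga and Hostetler \cite{fukunaga} take the basins of attraction of its modes under gradient ascent, which form a partition. Arias-Castro and Qiao \cite{moving} related the two. They observed that gradient lines respect the tree, and showed that the metric projection from one level set onto the next becomes the gradient flow as the levels get closer. In \cite{equivalence} they recovered the whole partition by iterating these projections. Thus the clusters, known exactly and at all levels, determine the partition. We study what is left of this when the clusters are known only to arbitrary accuracy.

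\paragraph{Stability of the tree and of the flow}
The tree is stable under uniform convergence of the density \cite{eldridge}. The stability results that we know of for gradient lines and their basins ask for more, namely uniform convergence of the gradient, usually together with higher derivatives \cite{chacon, amp, chen}. To get a uniformly small gradient from a norm $W^{s,p}$ with $1<p<\infty$, one needs $s > 1 + d/p$, which grows with the dimension. Integrated norms are nevertheless the ones in which densities are often fitted. For instance, \cite{sasaki} clusters by ascending a least squares estimate of the gradient of the log-density. Outside statistics, the theory of DiPerna and Lions \cite{diperna, crippa} gives stability of flows under $L^1$ perturbations of the vector field, provided that the compression of volume is uniformly bounded. No such bound is available here.

\paragraph{Flexibility of gradient flows}
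Away from critical points, any vector field along which a function increases is the gradient of that function for some Riemannian metric \cite{barta, brooks}. In clustering, however, the metric is Euclidean and only the density may change. For a fixed metric, it is known from the study of wiggly energies that small rapid oscillations of a function can alter its averaged gradient flow \cite{abeyaratne, menon}. Those oscillations change the gradient by an amount of order one on a set of measure of order one, so they are not small even in $W^{1,1}$.

\paragraph{Contribution}
For every $d \ge 2$, $s \ge 1$ and $1 \le p < \infty$, borderline cases included, we determine which partitions are limits of gradient flow partitions under perturbations that preserve the tree and vanish in $W^{s,p}$ (Theorem~\ref{thm:main}). There are only two possibilities, separated by the exponent
\[
s = \min\Big\{2,\ 1 + \frac{d-1}{p}\Big\}.
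\]
Below it, every way of moving up the tree can be imitated by gradient ascent. For $d \ge 3$ this gives a converse to the compatibility noted in \cite[Sec 4.1]{moving}; see Theorem~\ref{thm:compatible}. Above it, the partition is stable, although the gradient need not converge uniformly. Section~\ref{sec:finer} gives the sharp threshold for perturbations that may create new modes.

\paragraph{Setting}
We work at the population level. Throughout, $d \ge 2$ and $f$ is a positive $C^\infty$ density on $\R^d$ that tends to zero at infinity and has only non-degenerate critical points. We write $\P$ for the distribution with density $f$, and $\Omega := \{\nabla f \ne 0\}$. A \emph{labeling} is a measurable map $c$ from $\R^d$ to the set of modes of $f$, defined up to a null set. The distance between two labelings is $\P(c \ne c')$. The gradient flow partition is the labeling $c_f$ that sends $x$ to the end point of the gradient ascent line starting at $x$.

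\section{PARTITIONS COMPATIBLE WITH THE CLUSTER TREE}

Let $\cC(x)$ be the connected component of $\{f \ge f(x)\}$ that contains $x$. A labeling $c$ is \emph{compatible with the cluster tree} if $c(x) \in \cC(x)$ for almost every $x$. This is a weak requirement. When $f$ has two modes and one saddle point, it says nothing about the points below the level of the saddle.

In \cite{moving}, points are moved up the tree along the field
\[
F := \nabla f / \|\nabla f\|^2,
\]
whose integral curves $\zeta_x$ satisfy $f(\zeta_x(\tau)) = f(x) + \tau$. Many other fields have this property. We call \emph{ascent field} a smooth vector field $X$ on $\Omega$ such that $X \cdot \nabla f = 1$, and $X = F$ outside a compact subset of $\Omega$. The field $\|\nabla f\|^2 X$ equals $\nabla f$ near the critical points, and $f$ increases along it. Hence every line of $X$ converges to a critical point, and the basins of the modes are open and cover $\R^d$ up to a null set. This defines a labeling $c_X$. We let
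\[
\fA := \text{the closure of } \{c_X : X \text{ is an ascent field}\}.
\]

An \emph{ascending path} is a smooth curve $\Gamma$ in $\Omega$ with $f(\Gamma(\tau)) = \tau$. We call it an \emph{arc} when its parameter interval is compact. A mode is \emph{accessible} from $x$ if it is the limit of an ascending path starting at $x$.

\begin{thm}\label{thm:compatible}
\begin{enumerate}
\item[(a)] If $d \ge 3$, then $c \in \fA$ if and only if $c(x)$ is accessible from $x$ for almost every $x$.
\item[(b)] If $d \ge 3$ and $f$ has no local minimum, then $\fA$ is the set of all labelings compatible with the cluster tree.
\item[(c)] For every $d \ge 2$, if $f$ has at least two modes, then $\fA \ne \{c_f\}$.
\end{enumerate}
\end{thm}

\begin{rem}\label{rem:plane}
Parts (a) and (b) fail in the plane, because lines cannot cross. Suppose that $d=2$ and that the critical points are two modes and one saddle. Exactly two lines of an ascent field converge to the saddle. They cut each lower level curve into two intervals, on each of which the label is constant. A limit of such labelings still gives each label a single interval, possibly empty or full, of almost every lower level curve.
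\end{rem}

\section{PERTURBING THE DENSITY WHILE KEEPING THE TREE}

A \emph{deformation} of $f$ is a density of the form $g = f \circ K$, where $K$ is a $C^\infty$ diffeomorphism of $\R^d$ equal to the identity outside a compact subset of $\Omega$. It has the same critical points as $f$, and $K$ maps its clusters onto those of $f$, level by level. The two trees are therefore isomorphic, and corresponding clusters are within Hausdorff distance $\|K - \id\|_\infty$.

Let $\fL^{s,p}$ be the set of labelings $c$ for which there are deformations $g_k = f \circ K_k$ with
\begin{equation}\label{limit}
\|K_k - \id\|_\infty \to 0, \qquad \|g_k - f\|_{W^{s,p}} \to 0, \qquad \P(c_{g_k} \ne c) \to 0.
\end{equation}
For non-integer $s$, the norm is that of Sobolev--Slobodeckij, recalled in Section~\ref{sec:prelim}. The set $\fL^{s,p}$ contains $c_f$, and it is closed by a diagonal argument.

\begin{thm}\label{thm:main}
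Let $d \ge 2$, $s \ge 1$ and $1 \le p < \infty$. Then
\[
\fL^{s,p} =
\begin{cases}
\fA, & \text{if } s < 2 \text{ and } (s-1)p \le d-1; \\
\{c_f\}, & \text{otherwise}.
\end{cases}
\]
\end{thm}

On the scale $H^s = W^{s,2}$, the partition of a multimodal density is thus stable exactly when $s > 3/2$ in the plane, and exactly when $s \ge 2$ in all higher dimensions. The theorem follows from the four propositions below.

\subsection{Below the threshold, the flow can be rerouted}

\begin{prp}\label{prp:flexible}
If $s < 2$ and $(s-1)p \le d-1$, then $\fA \subset \fL^{s,p}$.
\end{prp}

Each of the two conditions pays for one part of the construction. We first gather most of the population onto finitely many curves by means of \emph{funnels}. These rely on the classical fact that the lines of a H\"older vector field can merge in finite time, and they are cheap when $s<2$. We then lead each curve to the mode of our choice through a thin \emph{channel}. A channel changes the gradient by an amount of order one, but only near a set of codimension $d-1$, and it is cheap when $(s-1)p \le d-1$.

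\begin{rem}\label{rem:fisher}
In the proof, the perturbation is supported in an upper level set of $f$ that is fixed before the size of the perturbation is chosen. Taking $s=1$ and $p=2$, we can therefore also have $\int \|\nabla \log g_k - \nabla \log f\|^2\, \d\P \to 0$.
\end{rem}

No other limit is possible, even in the plane.

\begin{prp}\label{prp:converse}
For all $s \ge 1$ and $1 \le p<\infty$, we have $\fL^{s,p} \subset \fA$.
\end{prp}

\subsection{Above the threshold, the partition is stable}

A \emph{summit} of a mode $m$ is the component $S$ of $\{f > f(m) - r\}$ that contains $m$, with $r>0$ so small that $\bar S$ is a smooth closed ball with no other critical point. A path that enters $S$, and along which $f$ does not decrease, stays in $S$.

In the next two statements, $\cK$ is a compact subset of the basin of a mode $m$ of $f$, and $g$ is any bounded smooth function. The first statement rules out funnels and the second rules out channels.

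\begin{prp}\label{prp:laplacian}
For every summit $S$ of $m$, there are $\delta, C > 0$ and a ball $\cN$ with the following property. If $\|g - f\|_\infty \le \delta$, then the gradient ascent line of $g$ starting at $x$ eventually stays in $S$, for all $x \in \cK$ outside a set of volume at most
\[
C \int_{\cN} \big( \|\nabla g - \nabla f\| + |\Delta g - \Delta f| \big).
\]
\end{prp}

\begin{prp}\label{prp:barrier}
Suppose that $s<2$ and $(s-1)p > d-1$. There are $\delta > 0$ and a compact subset $\cK'$ of the basin of $m$ such that, if $\|g-f\|_{W^{s,p}} \le \delta$, every gradient ascent line of $g$ starting in $\cK$ stays in $\cK'$.
\end{prp}

If $g$ is a deformation of $f$, its only critical point in $\bar S$ or in $\cK'$ is $m$, so the lines in question converge to $m$. Now \eqref{limit} implies that $g_k \to f$ uniformly and, if $s \ge 2$, locally in $W^{2,1}$. Finitely many sets $\cK$ carry as much probability as we wish. The second case of Theorem~\ref{thm:main} follows.

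\section{DISCUSSION}

The correspondence of \cite{moving, equivalence} defines a map from the clusters to the partition. Our results show how discontinuous this map is. Take $d \ge 3$ and a density with two modes and one saddle point, and label the points below the saddle in any measurable way, for example like a checkerboard. Up to a set of arbitrarily small probability, this is the gradient flow partition of a density with the same three critical points and almost the same clusters, which is as close as we like to the original in $H^{1.99}$. By Remark~\ref{rem:fisher}, a bound on the mean squared error of the score does not by itself justify clustering by gradient ascent either, even when the tree is right.

On the positive side, Proposition~\ref{prp:laplacian} gives a criterion for consistency that does not depend on the dimension. It is enough that the density converge uniformly and that its gradient and Laplacian converge locally in $L^1$.

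Our perturbations are designed for the purpose, and we do not claim that a particular estimator produces them. Also, in the plane, we describe $\fA$ only as a closure. Remark~\ref{rem:plane} shows that a pointwise description like that of Theorem~\ref{thm:compatible} is not available there.

\section{PROOFS}

\subsection{Preliminaries}\label{sec:prelim}

We write $\Phi^g_t$ for the flow of $\nabla g$. When $g$ is bounded and smooth it is defined for all $t \in \R$, because by Cauchy--Schwarz a line has length at most $(2T\|g\|_\infty)^{1/2}$ over a time $T$. In any dimension, $\chi$ denotes a smooth radial function with values in $[0,1]$, supported in the unit ball and equal to 1 on the ball of radius $1/2$.

\paragraph{Sobolev norms}
For $0 < \sigma < 1$, let
\[
[v]_{\sigma,p}^p := \int_{\R^d} \frac{\|v(\cdot + z) - v\|_{L^p}^p}{\|z\|^{\sigma p}} \, \frac{\d z}{\|z\|^d}.
\]
For an integer $l \ge 0$, we set $\|u\|_{W^{l+\sigma,p}} := \|u\|_{W^{l,p}} + [\nabla^l u]_{\sigma,p}$. These norms get stronger as the order increases. Multiplication by a function in $C_c^\infty$, followed by a smooth change of coordinates, is a bounded operation for each of them. We also use the embedding $W^{\sigma,p}(\R^n) \subset L^\infty$ for $\sigma p > n$ \cite[Th 8.2]{dinezza}, and the Fubini property \cite[Sec 2.5.13]{triebel},
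\[
\int_\R \|v(\cdot,\tau)\|^p_{W^{\sigma,p}(\R^{d-1})} \, \d\tau \le C \|v\|^p_{W^{\sigma,p}(\R^d)}.
\]
Together they give
\begin{equation}\label{slices}
\int_\R \sup_{y \in \R^{d-1}} \|v(y,\tau)\|^p \, \d\tau \le C \|v\|^p_{W^{\sigma,p}(\R^d)} \qquad \text{when } \sigma p > d-1.
\end{equation}

The next lemma is a form of the logarithmic cutoff familiar from the theory of capacities \cite{adams}.

\begin{lem}\label{lem:dyadic}
Let $q \ge 1$, $0<\sigma<1$ and $\sigma p \le q$. Let $u_j$ be smooth functions with $|u_j| \le C2^{-j}$, $\|\nabla u_j\| \le C$ and $\|\nabla^2 u_j\| \le C2^j$, whose supports have volume at most $C 2^{-jq}$. Then $J^{-1}\sum_{J<j\le 2J} u_j \to 0$ uniformly and in $W^{1+\sigma,p}$ as $J \to \infty$.
\end{lem}

\begin{proof}
Only the seminorm needs attention. With $\omega(t) := t^{-\sigma}\min(1,t)$, we have
\[
\|z\|^{-\sigma}\|\nabla u_j(\cdot+z) - \nabla u_j\|_{L^p} \le C\, 2^{-j(q/p - \sigma)}\, \omega(2^j\|z\|).
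\]
If $\sigma p < q$, then $[\nabla u_j]_{\sigma,p} \to 0$ and we are done. If $\sigma p = q$, then $p > 1$. The sum $\sum_{J<j\le 2J} \omega(2^j\|z\|)$ is bounded uniformly in $z$ and $J$, and its integral against $\d z/\|z\|^d$ is a constant times $J$. So the integral of its $p$th power is $O(J)$, and the $p$th power of the seminorm of the average is $O(J^{1-p})$.
\end{proof}

\paragraph{Boxes}
Near a point of $\Omega$, choose coordinates $y \in \R^{d-1}$ on its level set and extend them as constants along the gradient lines. Together with $\tau := f$, they form a chart in which $F = \partial_\tau$. Since $\partial_\tau$ is orthogonal to the level sets, the Euclidean gradient of $f+u$ is, in this chart, a positive multiple of
\begin{equation}\label{chart}
\big(A \nabla_y u,\ 1 + \partial_\tau u\big),
\end{equation}
where $A = A(y,\tau)$ is a smooth positive definite matrix that does not depend on $u$.

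A \emph{box} is a set of the form $B = Q \times I$ inside such a chart, with $Q$ a closed cube and $I$ a compact interval. Its \emph{top} is $Q \times \{\max I\}$. Fractions of a box are measured with $\d y\, \d\tau$. We only use boxes so small that the density of $\P$ with respect to $\d y\,\d\tau$ varies by a factor of at most 2. A fraction $\theta$ of $B$ then has probability at most $2\theta\, \P(B)$.

\begin{lem}\label{lem:cover}
Let $c$ be a labeling, $O \subset \Omega$ an open set of full measure, and $\eps \in (0,1)$. There are finitely many disjoint boxes $B_i \subset O$ of diameter at most $\eps$, and modes $m_i$, such that $\P(\bigcup_i B_i) > 1-\eps$ and $c = m_i$ on a fraction greater than $1-\eps$ of $B_i$.
\end{lem}

\begin{proof}
Up to a null set, $O$ is a countable disjoint union of open sets, each contained in a chart. By the Lebesgue density theorem, almost every point of such a set lies in a dyadic cube that is contained in the set and meets the requirements on a single box. Take the maximal such cubes, keep finitely many of them, and shrink these slightly.
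\end{proof}

Given a box $B = Q \times I$ and a smooth map $y_0 : I \to Q$, consider the field $(y_0(\tau) - y, 0)$ on $B$, extended and cut off just outside $B$. Its flow at a large time is a diffeomorphism $\Theta$ that preserves $f$ and maps $B$ into any prescribed neighborhood of the graph of $y_0$. We call $\Theta$ a \emph{squeeze}. The pullback $\Theta^* X$ of an ascent field $X$ is an ascent field, and its labeling is $c_X \circ \Theta$.

We say that an ascending arc \emph{threads} $B$ if it lies in $Q^\circ \times I$ at every level in $I$.

\begin{lem}\label{lem:route}
Let $B_i$ be finitely many disjoint boxes, and let $S_i$ be summits of modes $m_i$ whose closures meet none of the boxes. Suppose that there are disjoint ascending arcs $\Gamma_i$ such that $\Gamma_i$ threads $B_i$ and ends in $S_i$. Then there is an ascent field $Y$ such that every line of $Y$ starting in $B_i$ converges to $m_i$ and meets no other box.
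\end{lem}

\begin{proof}
Extend the vectors $\dot\Gamma_i - F$ to a field $V$ that is tangent to the level sets and compactly supported in $\Omega$. The arcs are then pieces of lines of the ascent field $X := F + V$. By continuous dependence on the starting point, the lines of $X$ starting in a small neighborhood $N_i$ of $\Gamma_i \cap B_i$ stay close to $\Gamma_i$ until they enter $S_i$. They then remain in $S_i$ and converge to $m_i$. If all the neighborhoods are small enough, these lines miss $N_j$ for $j \ne i$. Let $\Theta$ be a product of squeezes with disjoint supports such that $\Theta(B_i) \subset N_i$, and take $Y := \Theta^* X$.
\end{proof}

Finally, we need a way to recognize deformations.

\begin{lem}\label{lem:deform}
Let $u$ be smooth and supported in a compact set $\cK \subset \Omega$, and suppose that
\begin{equation}\label{aligned}
\nabla f \cdot \nabla (f+u) > 0 \quad \text{on } \Omega.
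\end{equation}
If $\|u\|_\infty$ is small enough, depending only on $f$ and $\cK$, then $f + u = f \circ K$ for a diffeomorphism $K$ that is the identity outside the support of $u$ and satisfies $\|K - \id\|_\infty \le C_{\cK} \|u\|_\infty$.
\end{lem}

\begin{proof}
Set $K(x) := \zeta_x(u(x))$ on $\Omega$, and $K(x) := x$ elsewhere. The identity $f \circ K = f+u$ and the bound are clear. The differential of $K$ is the differential of the flow of $F$ multiplied by ${\rm I} + F \nabla u^\top$. The latter matrix has determinant $1 + F \cdot \nabla u$, which is positive by \eqref{aligned}. So $K$ is a local diffeomorphism equal to the identity outside a compact set. It is then a covering map of $\R^d$, and hence a diffeomorphism.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:compatible}}

Let $\Omega'$ be the set of points whose level is not a critical value. The critical values can accumulate only at 0, so $\Omega'$ is open and has full measure. The flow of $F$ identifies each component of $\Omega'$ with a product $M \times (t,t')$, where $M$ is a compact connected manifold. An ascending path from a point of this component to a mode runs through the component up to level $t'$. As $M$ is connected, any other point of the component is the start of an ascending path that merges with it below level $t'$. Hence all points of a component have the same accessible modes.

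(a) The condition holds for every $c_X$. It passes to limits, since a convergent sequence of labelings has a subsequence that is eventually constant at almost every point.

Conversely, suppose that $c$ satisfies the condition, and apply Lemma~\ref{lem:cover} with $O = \Omega'$. The mode $m_i$ is accessible from some point of $B_i$. By the above, there is an ascending path that starts slightly below $B_i$, runs along its central axis, and converges to $m_i$. Choose summits $S_i$ whose closures miss the boxes, and stop each path inside its summit to get an arc $\Gamma_i$.

Since $d \ge 3$, the difference sets $\Gamma_i - \Gamma_j$ are null. Arbitrarily small translations therefore make the arcs disjoint. After reparameterization, they are still ascending, thread their boxes, and end in their summits. Lemma~\ref{lem:route} gives an ascent field $Y$ with $c_Y = m_i$ on $B_i$. Then $\P(c_Y \ne c) \le 3\eps$, and so $c \in \fA$.

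(b) Let $x \in \Omega'$ and $\cC := \cC(x)$. Every mode accessible from $x$ lies in $\cC$, and we prove the converse.

The boundary of $\cC$ is connected. Otherwise, by the Jordan--Brouwer theorem, the complement of $\cC$ would have a bounded component. The function $f$ equals $f(x)$ on the boundary of this component and takes smaller values inside it, so it would have a local minimum.

Now let $m \in \cC$ be a mode. A gradient descent line that stays in $\cC$ converges to a critical point, which is not a local minimum. Such lines fill only a null set. Hence the descent line from some point near $m$ leaves $\cC$, and $m$ is accessible from a point of $\partial \cC$. That point is in the same component of $\Omega'$ as $x$.

(c) Suppose that $\fA = \{c_f\}$. Any box $Q \times I$ contains a segment $\{y_0\} \times I$ that lies in the basin of a mode, and a squeeze $\Theta$ maps the box into this basin. Since $c_f \circ \Theta \in \fA$, the labeling $c_f$ is almost everywhere constant on the box. As $\Omega$ is connected, $c_f$ is almost everywhere constant, so there is only one mode. \qed

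\subsection{Proof of Proposition~\ref{prp:flexible}}

Choose $\sigma \in (0,1)$ with $\sigma \ge s-1$ and $\sigma p \le d-1$. It is enough to work in $W^{1+\sigma,p}$.

We start with the funnels. The point of the following lemma is that the finite set $E$ is chosen before its neighborhood $O$. The lemma holds for all $\sigma \in (0,1)$ and $1 \le p < \infty$.

\begin{lem}\label{lem:funnel}
Let $B$ be a box and $\eps, \delta > 0$. There are a compact set $G$, filling a fraction at least $1-\eps$ of $B$, and a finite subset $E$ of the top of $B$, with the following property. For every neighborhood $O$ of $E$, there is a smooth function $u$ supported in the interior of $B$, with $\|u\|_{C^1} + \|u\|_{W^{1+\sigma,p}} \le \delta$, such that each gradient ascent line of $f+u$ starting in $G$ stays in $B$ until it reaches the top, and does so at a point of $O$.
\end{lem}

\begin{proof}
Write $B = Q \times I$, fix $\beta \in (\sigma, 1)$, and let $Q_0 := (-\frac12,\frac12)^{d-1}$.

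\emph{The profile.}
Take a diffeomorphism $\Xi : Q_0 \to \R^{d-1}$ equal to the identity near 0, and set $U(\xi) := \varphi(\|\Xi(\xi)\|)$. Here $\varphi$ is smooth on $(0,\infty)$, equals $1 - t^{1+\beta}$ near $t=0$, has negative derivative on $(0,R)$, and vanishes on $[R,\infty)$. For $R$ large and $\kappa>0$ small, the compact set $\{U \ge \kappa\}$ has volume at least $1 - \eps/2$. On this set the only critical point of $U$ is 0, and the explicit form of $U$ near 0 gives
\begin{equation}\label{loja}
\|\nabla U\|^2 \ge a (1-U)^\theta, \qquad \theta := \frac{2\beta}{1+\beta} < 1,
\end{equation}
for some $a>0$. For small $r>0$, let
\[
U_r(\xi) := U(\xi) + \|\xi\|^{1+\beta}\chi(\xi/r).
\]
This function is smooth, it equals $U$ where $\|\xi\| \ge r$, and by scaling it is bounded in $C^{1,\beta}$ uniformly in $r$. Moreover,
\begin{equation}\label{core}
\{U_r \ge 1 - r^{1+\beta}\} = \{\|\xi\| \le r\}.
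\end{equation}

\emph{The perturbation.}
Let $\tau_1 := \max I - \eps |I|/2$, and let $\rho \ge 0$ be a nonzero smooth function supported in $(\tau_1, \max I)$. Divide $Q$ into cubes of side $h$ with centers $y_l$. Over the $l$th cube, set
\[
u(y,\tau) := h^{1+\beta} \rho(\tau)\, U_r(\xi), \qquad \xi := (y - y_l)/h.
\]
Let $E$ consist of the points $(y_l, \max I)$. Let $G$ be the set of points of $B$ with $U(\xi) \ge \kappa$ and $\tau \le \tau_1$. It fills a fraction at least $1-\eps$ of $B$.

The constants below do not depend on $h$ or $r$. We have $\|u\|_{C^1} \le C h^\beta$ and
\[
\|\nabla u(\cdot + z) - \nabla u\|_{L^p} \le C \min(h, \|z\|)^\beta,
\]
so that $[\nabla u]_{\sigma,p} \le C h^{\beta-\sigma}$. The required bound on $u$ thus holds for small $h$, uniformly in $r$.

\emph{The gradient lines.}
For small $h$ we have $|\partial_\tau u| \le 1/2$, and the lines can be parameterized by $\tau$. By \eqref{chart},
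\[
\frac{\d}{\d\tau} U_r(\xi) = h^{\beta-1} \rho \, \frac{\nabla U_r \cdot A \nabla U_r}{1 + \partial_\tau u} \ge a' h^{\beta-1} \rho\, \|\nabla U_r\|^2,
\]
with $a'>0$. So $U_r(\xi)$ does not decrease, and a line starting in $G$ stays over its cube until it reaches the top. Suppose that $\|\xi\| > r$ all along the line. Then $U_r = U \ge \kappa$ along it, and by \eqref{loja} the quantity $(1-U)^{1-\theta} \in [0,1]$ drops by at least
\[
(1-\theta)\, a a' h^{\beta-1} \int \rho.
\]
We fix $h$ so small that this exceeds 1, which rules out that possibility. The line thus enters the set \eqref{core}, and remains in it. It reaches the top with $\|y - y_l\| \le hr$. Given $O$, it only remains to take $r$ small.
\end{proof}

Next come the channels.

\begin{lem}\label{lem:channel}
Let $\Gamma$ be an ascending arc that coincides with a gradient line of $f$ near each of its ends. Let $N \subset \Omega$ be an open set that contains $\Gamma$ except possibly for its end points, and let $\delta>0$. There is $u \in C_c^\infty(N)$ satisfying \eqref{aligned}, with $\|u\|_\infty + \|u\|_{W^{1+\sigma,p}} \le \delta$, such that $\Gamma$ is a piece of a gradient ascent line of $f+u$.
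\end{lem}

\begin{proof}
Choose a smooth orthonormal frame $e_1(\tau), \dots, e_{d-1}(\tau)$ normal to $\Gamma$, and use the tubular coordinates $x = \Gamma(\tau) + \sum_l w_l e_l(\tau)$. Let $b_l(\tau) := \nabla f(\Gamma(\tau)) \cdot e_l(\tau)$. The vector $b$ vanishes near the ends. Also, $\|b\| < \|\nabla f\|$ along $\Gamma$, because $\nabla f \cdot \dot\Gamma = 1$. Define
\[
u := -\chi_J(w)\, b(\tau) \cdot w, \qquad \chi_J(w) := \frac1J \sum_{J<j\le 2J} \chi(2^j w).
\]
For large $J$ this is a smooth function supported in $N$. Lemma~\ref{lem:dyadic}, with $q = d-1$, gives the bound on its norms.

The gradients of the terms of $\chi_J$ live on different dyadic shells, so $\|w\| \|\nabla \chi_J(w)\| \le C/J$. Hence
\[
\nabla u = -\chi_J \sum_l b_l e_l + O(1/J).
\]
On the support of $u$, this gives $\nabla f \cdot \nabla(f+u) \ge \|\nabla f(\Gamma(\tau))\|^2 - \|b(\tau)\|^2 - O(1/J)$, which is positive for large $J$. On $\Gamma$ itself, $\nabla u = -\sum_l b_l e_l$ exactly. There $\nabla(f+u)$ is the tangential component of $\nabla f$, which is a positive multiple of $\dot\Gamma$.
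\end{proof}

We now prove the proposition. Since $\fL^{s,p}$ is closed, it is enough to approximate $c_X$ for an ascent field $X$. Fix $\eps \in (0,1)$.

\emph{Step 1: boxes.}
Apply Lemma~\ref{lem:cover} to $c_X$, with $O$ the set of regular points whose $X$-line converges to a mode. Being connected, each $B_i$ lies in the $X$-basin of $m_i$. Cut the boxes along level sets into thin slabs, and shrink these slightly, keeping $\P(\bigcup_i B_i) > 1-\eps$. If the slabs are thin enough, each is threaded by all the lines of $X$ that pass near its center. We can then choose a different line for each box. Choose summits $S_i$ whose closures miss the boxes, and stop the lines there. Lemma~\ref{lem:route} provides an ascent field $Y$ whose lines go from $B_i$ to $m_i$ without meeting another box.

Also fix $\psi \in C_c^\infty(\Omega)$ with $\int \psi = 1$, supported at levels below all the boxes. Everything that follows can be done for an arbitrarily small $\delta>0$.

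\emph{Step 2: exit points.}
Apply Lemma~\ref{lem:funnel} to each $B_i$, with $\delta$ divided by the number of boxes. This gives sets $G_i$ and $E_i$. We do not choose the funnels themselves yet.

\emph{Step 3: channels.}
For $x \in E_i$, let $\Gamma_x$ be an arc of the $Y$-line from $x$ that ends in $S_i$. It meets the boxes only at $x$. These finitely many arcs are disjoint, for if two of them met, one would contain the starting point of the other.

Near either end, an arc is the graph of a function $y(\tau)$ in a chart. We make this function constant near the end by a uniformly small change on a short interval. This preserves the properties just listed, and the arc now follows a gradient line of $f$ near its ends.

Apply Lemma~\ref{lem:channel} to each arc, with disjoint supports that lie near the arcs and miss the boxes and the support of $\psi$. Let $u_1$ be the sum of the resulting functions. We take it so small that $\|u_1\|_\infty + \|u_1\|_{W^{1+\sigma,p}} \le \delta$ and that Lemma~\ref{lem:deform} applies with a displacement of at most $\delta$.

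By \eqref{aligned}, $f + u_1$ has the same critical points as $f$, and $f$ increases along its gradient lines. The line from $x \in E_i$ follows $\Gamma_x$ into $S_i$, stays there, and converges to $m_i$. By continuous dependence, $E_i$ has a neighborhood $O_i$ such that the lines starting on the top of $B_i$ within $O_i$ also converge to $m_i$ and avoid the other boxes. They do not return to $B_i$, because $f$ increases.

\emph{Step 4: funnels.}
Now take the functions given by Lemma~\ref{lem:funnel} for the neighborhoods $O_i$, and let $u_2$ be their sum. Define
\[
g := f + u_1 + u_2 - \lambda \psi, \qquad \lambda := \int (u_1 + u_2).
\]
The three perturbations have disjoint supports, contained in an upper level set of $f$ that does not depend on $\delta$. So $\lambda = O(\delta)$ and $\|g-f\|_{W^{1+\sigma,p}} = O(\delta)$. The function $u_2 - \lambda\psi$ is $O(\delta)$ in $C^1$ and is supported in a fixed compact subset of $\Omega$, so Lemma~\ref{lem:deform} applies to it as well. Composing the two diffeomorphisms, whose supports are disjoint, we find that $g = f \circ K$ with $\|K - \id\|_\infty = O(\delta)$. Since $\int g = 1$, it is a deformation.

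A gradient ascent line of $g$ starting in $G_i$ is a line of $f + u_2$ until it reaches the top of $B_i$, which it does in $O_i$. From then on it is a line of $f+u_1$, and it converges to $m_i$. Thus $c_g = c_X$ on $\bigcup_i G_i$, and $\P(c_g \ne c_X) \le 3\eps$. As $\delta$ and $\eps$ are arbitrary, $c_X \in \fL^{s,p}$. \qed

\subsection{Proof of Proposition~\ref{prp:converse}}

Let $c$ and $g_k = f \circ K_k$ satisfy \eqref{limit}. Then $g_k \to f$ uniformly and locally in $W^{1,1}$. The push-forward $X_k$ of $\nabla g_k/\|\nabla g_k\|^2$ by $K_k$ is an ascent field for $f$, and $c_{g_k} = c_{X_k} \circ K_k$. This does not yet show that $c_{X_k} \to c$, since $K_k$ may distort volume. We correct for the distortion with squeezes.

Apply Lemma~\ref{lem:cover} to $c$, and consider one of the boxes, $B = Q \times I$, with its mode $m$. Let $Z_k$ be the complement of the basin of $m$ for $g_k$. For large $k$,
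\[
\int_{Q \times I} \big( \mathbf{1}_{Z_k} + |\partial_\tau g_k - 1| \big)\, \d y\, \d\tau < \eps |Q| |I|.
\]
Let $Q'$ be the cube concentric with $Q$ and of half its volume. For some $y \in Q'$, the integral over $\{y\} \times I$ is at most $2\eps|I|$. The map $\tau \mapsto g_k(y,\tau)$ then sends $\{\tau \in I : (y,\tau) \in Z_k\}$ to a set of length at most $2\eps|I|$. Its image covers $I$ except for a length that tends to zero. So, for large $k$, more than a fraction $1-3\eps$ of the levels in $I^\circ$ are of the form $g_k(y,\tau)$ with $(y,\tau) \notin Z_k$.

For such a level, the point $K_k(y,\tau)$ lies at that level of $f$ and in the $X_k$-basin of $m$. It also lies in $B^\circ$ once $K_k$ is close enough to the identity. Since the basin is open, there are finitely many disjoint compact intervals $I_l \subset I^\circ$, of total length greater than $(1-3\eps)|I|$, and points $y_l \in Q^\circ$, such that the basin contains each $\{y_l\} \times I_l$. Take a closed cube $Q'' \subset Q^\circ$ that contains the $y_l$ and has volume at least $(1-\eps)|Q|$. Squeezes with disjoint supports in $B^\circ$ map the boxes $Q'' \times I_l$ into the basin.

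Do this in every box, for a single large $k$, and let $\Theta$ be the product of all the squeezes. The labeling of $\Theta^* X_k$ equals $m_i$ on a fraction at least $1-4\eps$ of $B_i$. Its distance to $c$ is at most $\eps + 2(4\eps + \eps) = 11\eps$. Hence $c \in \fA$. \qed

\subsection{Proof of Proposition~\ref{prp:laplacian}}

We integrate the error along the perturbed lines and change variables, as in \cite{diperna, crippa}. A stopping time replaces the bound on compression assumed there.

Let $r$ be the depth that defines $S$, let $S'$ be the summit of depth $r/2$, and set $\delta := r/8$. Along a gradient ascent line of $g$, the function $f$ cannot drop by more than $2\delta$. So a line that enters $S'$ stays in $S$.

Choose $T>0$ with $\Phi^f_T(\cK) \subset S'$. Let $\cN$ be a ball that contains every point within distance 1 of $\Phi^f_t(\cK)$ for $0 \le t \le T$, and let $L$ bound $\|\nabla^2 f\|$ and $|\Delta f|$ on $\cN$. Choose $\eta>0$ so that $\eta e^{LT}$ is less than 1 and less than the distance from $\Phi^f_T(\cK)$ to the complement of $S'$. Define
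\[
D := \|\nabla g - \nabla f\| + |\Delta g - \Delta f|, \qquad
H(x,t) := \int_0^t D(\Phi^g_\tau(x))\, \d\tau, \qquad
\cK_t := \{x \in \cK : H(x,t) < \eta\}.
\]
Let $t \le T$ and $x \in \cK_t$. Gronwall's inequality gives $\|\Phi^g_\tau(x) - \Phi^f_\tau(x)\| \le \eta e^{LT}$ for $\tau \le t$. In particular, the line stays in $\cN$ up to time $t$, and $\Phi^g_T(\cK_T) \subset S'$. By Liouville's formula, the Jacobian determinant of $\Phi^g_t$ at $x$ is
\[
\exp \int_0^t \Delta g(\Phi^g_\tau(x))\, \d\tau \ge e^{-LT-\eta}.
\]
Since $\Phi^g_t$ is injective, a change of variables yields
\[
\eta\, |\cK \setminus \cK_T| \le \int_{\cK} \min\{H(x,T), \eta\}\, \d x
= \int_0^T \!\! \int_{\cK_t} D(\Phi^g_t(x))\, \d x\, \d t
\le T e^{LT+\eta} \int_{\cN} D.
\]
This is the claimed bound. \qed

\subsection{Proof of Proposition~\ref{prp:barrier}}

Let $S$ be a summit of $m$, and $R_t := \Phi^f_{-t}(S)$. These open sets increase with $t$ and exhaust the basin of $m$, and their closures are compact subsets of the basin. Choose $T$ with $\cK \subset R_T$, and let $\cK' := \bar R_{T+1}$.

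The field $\nabla f$ crosses $\partial S$ transversally and inward, and it is invariant under its own flow. So its inward normal component on $\partial R_t$ is at least some $a>0$, for all $t \in [T,T+1]$. The map $(x,t) \mapsto \Phi^f_{-t}(x)$ is a diffeomorphism from $\partial S \times \R$ onto an open set. We cover $\partial S$ by finitely many charts and apply \eqref{slices}, with $\sigma = s-1$, to localizations of $\nabla g - \nabla f$. This gives
\[
\int_T^{T+1} \sup_{\partial R_t} \|\nabla g - \nabla f\|^p \, \d t \le C \|g-f\|_{W^{s,p}}^p.
\]
If $C\delta^p < a^p$, there is $t \in [T,T+1]$ such that $\|\nabla g - \nabla f\| < a$ on all of $\partial R_t$. Then $\nabla g$ points strictly inward on $\partial R_t$, and no gradient ascent line of $g$ leaves $R_t$. \qed

\section{FINER RESULTS}\label{sec:finer}

So far the perturbations had to preserve the tree. An estimate that converges uniformly may still have many shallow modes, and we now allow this. The end point $c_g(x)$ need no longer be a mode of $f$, so we compare end points as elements of $\R^d$. There is again a dichotomy, with $d$ in place of $d-1$, because stopping a line only requires a perturbation near a point.

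\begin{thm}\label{thm:finer}
Let $s \ge 1$ and $1 \le p<\infty$. Consider sequences of densities $g_k$ that satisfy the same standing assumptions as $f$, and such that $g_k - f \to 0$ uniformly and in $W^{s,p}$.
\begin{enumerate}
\item[(a)] If $s \ge 2$ or $(s-1)p > d$, then for every such sequence, $\|c_{g_k}(x) - c_f(x)\| \to 0$ in $\P$-probability.
\item[(b)] Otherwise, there is such a sequence for which $\|c_{g_k}(x) - x\| \to 0$ in $\P$-probability.
\end{enumerate}
\end{thm}

In the intermediate range, where $s<2$ and $d-1 < (s-1)p \le d$, the basins can thus be shattered. Yet, by Proposition~\ref{prp:barrier}, only a vanishing part of the population can be carried out of its original basin.

\begin{proof}
(a) If $s \ge 2$, apply Proposition~\ref{prp:laplacian} with arbitrarily small summits. If $s<2$ and $(s-1)p>d$, the gradients converge uniformly. In the notation of the proof of that proposition, Gronwall's inequality then gives $\Phi^{g_k}_T(\cK) \subset S'$ for large $k$, and we conclude in the same way.

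(b) Choose $\sigma \in (0,1)$ with $\sigma \ge s-1$ and $\sigma p \le d$. Take disjoint boxes $B_i$ of diameter at most $\eps$ and total probability greater than $1-\eps$, and take the sets $G_i$ and $E_i$ of Lemma~\ref{lem:funnel}. We replace each channel by a trap.

Given $x \in E_i$, pick a point above $x$ on its gradient line. We take it so close that the segment between them has length at most $\eps$, lies in the chart of $B_i$, and misses the other boxes and the other segments. Translate the chart so that this point is the origin, and define
\[
v(y,\tau) := \frac{\tau}{J} \sum_{J<j\le 2J} \chi\big(2^j (y,\tau)\big).
\]
By Lemma~\ref{lem:dyadic} with $q = d$, this function tends to zero uniformly and in $W^{1+\sigma,p}$ as $J \to \infty$. Its support shrinks to the origin. Fix a large $J$. Along the axis $\{y=0\}$, the derivative $\partial_\tau v$ goes from 0 at $x$ to 1 at the origin. By Sard's theorem, it has a regular value $1/M$ with $2 < M < 3$.

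Since $\chi$ is radial, $\nabla_y v = 0$ on the axis. By \eqref{chart}, the gradient ascent line of $f - Mv$ from $x$ runs along the axis and converges to the first point $z$ where $M \partial_\tau v = 1$. At $z$, the second derivative of $f - Mv$ in $\tau$ is negative, and the mixed derivatives vanish. We further subtract
\[
M' \|y\|^2 \chi\big(((y,\tau) - z)/\varrho\big),
\]
which does not change the gradient on the axis. For $M'$ large, $z$ becomes a non-degenerate mode, whatever the value of $\varrho$. With $M'$ fixed, this last term tends to zero uniformly and in $W^{2,p}$ as $\varrho \to 0$.

Once all the traps are in place, the lines that leave the top of $B_i$ close enough to $x$ converge to $z$ without meeting a box again. We add funnels that feed these neighborhoods, as in Step 4 above. Every point of $G_i$ is then attracted to a non-degenerate mode within distance $2\eps$.

Finally, a compactly supported perturbation, arbitrarily small in $C^2$, makes all the critical points non-degenerate. As the sets $G_i$ are compact, it preserves the last property with $3\eps$ in place of $2\eps$. We restore the total mass with a small multiple of a fixed bump function supported in $\Omega$ below the boxes. The resulting density $g$ is as close to $f$ as we like, uniformly and in $W^{s,p}$, and $\P(\|c_g(x) - x\| > 3\eps) \le 3\eps$.
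\end{proof}

\end{document}
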